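# Matching Approximation and NP-Hardness Bounds for the Discrete Resource-time Tradeoff Problem with Resource Reuse over Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A reducer uses extra space to remove a data race without serializing the conflicting updates. Das et al. (SPAA 2019) modeled the distribution of this space as a resource-time tradeoff on a DAG, in which each unit of resource follows a source-to-sink path and speeds up the jobs it meets. They gave a $(1/\alpha,1/(1-\alpha))$ bi-criteria approximation for general duration functions, and makespan ratios 4 and 5 for recursive binary and $k$-way reducers.

Assuming $\mathrm P\ne\mathrm{NP}$, we determine the best constant makespan ratio attainable in polynomial time. We do so for every class of non-increasing duration functions and every fixed rational factor $\beta\ge1$ by which the budget may be exceeded. The answer is an explicit expression in the convex envelopes of the functions.

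For both kinds of reducer the ratio is $2\beta/(2\beta-1)$. This lowers 4 and 5 to 2, and any smaller constant is NP-hard. For general duration functions, the bi-criteria curve of Das et al. is NP-hard to improve at any point, and each single-criterion problem is NP-hard to approximate within any constant. The hardness results hold even when all jobs have the same duration function.

## 1 Introduction

When parallel threads update one memory cell, a lock keeps the result correct but forces the updates to run one at a time. If the updates are associative and commutative, a reducer can spread them over auxiliary cells and combine the partial results. More auxiliary cells give a shorter running time, so a program with little spare memory must decide where to use it.

Das et al. [1] pose this decision on a DAG of jobs. All spare memory starts at the source and flows to the sink, and the duration of a job depends on the flow through it. Their general algorithm exceeds the budget by a factor $\beta=1/\alpha>1$ and the optimal makespan by a factor $\beta/(\beta-1)$. They obtain better bounds for the two reducer constructions. Their inapproximability results concern general duration functions with one of the two criteria held fixed. This leaves the following question.

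**Question 1.1.** *Given a class $\mathcal F$ of duration functions and a factor $\beta\ge1$ on the budget, what is the smallest makespan ratio attainable in polynomial time?*

Let $\check t$ be the lower convex envelope of a duration function $t$. Define

$$\rho_{\mathcal F}(\beta)=\inf\{\rho\ge1:\ t(\beta x)\le\rho\,\check t(x)\text{ for all }t\in\mathcal F\text{ and real }x\ge0\},\tag{1}$$

where $\inf\emptyset=\infty$. For rational $\beta\ge1$, we attain the ratio $\rho_{\mathcal F}(\beta)$ whenever it is finite (Theorem 3.2). We also prove that every smaller constant ratio is NP-hard (Theorem 4.1). Table 1 lists the consequences.

| Duration function | Criteria | Das et al. [1] | This paper |
|---|---|---|---|
| Any class $\mathcal F$ | makespan, budget factor $\beta$ | – | $\rho_{\mathcal F}(\beta)$, optimal |
| General | makespan, $\beta>1$ | ratio $\frac{\beta}{\beta-1}$ | this ratio is optimal |
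| General | makespan, $\beta=1$ | hard below 2 | no constant ratio |
| General | resource, makespan fixed | hard below $3/2$ | no constant ratio |
| Recursive binary | makespan, $\beta=1$ | ratio 4 | 2, optimal |
| Recursive binary | makespan, $\beta=4/3$ | ratio $14/5$ | $8/5$, optimal |
| $k$-way | makespan, $\beta=1$ | ratio 5 | 2, optimal |

*Table 1: Results for reuse over paths. Optimality and impossibility assume $\mathrm P\ne\mathrm{NP}$.*

The algorithm is short, and most of the paper concerns the lower bound. We start from a two-layer gadget that is hard only if the resource is spread almost evenly over its parts. Flow has no capacities, so a solution is free to spread it unevenly. We prevent this by surrounding the gadget with long copies of a previously built instance. The gadget then adds a small amount to the gap, while the copies retain the gap already obtained. A constant number of rounds brings the gap arbitrarily close to its maximum.

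### Related Work

We know of no earlier improvement to the bounds of [1] for reuse over paths.

Without reuse, the problem is the discrete time-cost tradeoff problem. Skutella [2] introduced the LP rounding on which both [1] and our Section 3 are based. Svensson [3] excluded constant ratios for its deadline version under the Unique Games Conjecture, and Daboul, Held and Vygen [4] studied instances of bounded depth.

With a global pool of resources, Jansen and Ohnesorge [5] show that the approximation threshold for monotone moldable jobs is 2. Das and Sun [6] exclude constant ratios, unless $\mathrm P=\mathrm{NP}$, for jobs with fixed requirements. In those two models a unit of resource can serve incomparable jobs, which reuse over paths forbids.

Section 4.1 adapts OpenAI's reduction from Label Cover to Vertex Cover [7]. The following ingredients come from that work: the questions, the weight tables, the compatibility norm, the extraction of label lists from derivatives, and the idea of changing one position's question while fixing the others. We need a directed, cluster-by-cluster version, so we give a full proof, organized around a martingale. The main new ingredient is the amplification in Section 4.2. The only hardness result we use as a black box is that of ordinary Label Cover.

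## 2 Preliminaries, Problem Formulation

An instance is a DAG with one source and one sink, whose vertices are jobs. Job $v$ has a non-increasing step function $t_v:\mathbb Z_{\ge0}\to\mathbb Q_{\ge0}$, given by a finite list of resource-time tuples. For real $x\ge0$ we put $t_v(x)=t_v(\lfloor x\rfloor)$.

A solution is an integral source-to-sink flow. If $x_v$ units pass through $v$, the job takes time $t_v(x_v)$. The *makespan* is the largest total duration of a source-to-sink path. For an integer budget $B$, let $\mathrm{OPT}(B)$ be the least makespan of a solution of value at most $B$.

**Objectives.** A *$(\beta,\rho)$ bi-criteria approximation* returns a solution of value at most $\beta B$ and makespan at most $\rho\,\mathrm{OPT}(B)$. The case $\beta=1$ is the *minimum-makespan problem*. The *minimum-resource problem* asks for a solution of least value that meets a given makespan.

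**$k$-way and recursive binary splitting.** A cell that receives $d$ updates takes time $\tau_1=d$ without a reducer. We call this option size 1.

- A $k$-way reducer has an integer size $c\ge2$ and takes time $\tau_c=\lceil d/c\rceil+c$.
- A recursive binary reducer has size $c=2^i$, $i\ge1$, and takes time $\tau_c=\lceil d/c\rceil+i+1$.

In each case the duration function is

$$t(r)=\min\{\tau_c:\ c\le\max(r,1)\}.$$

These are the reducers of [1]. Writing $t$ as a minimum lets a job leave space unused. In a DAG that models data races, $d$ is the in-degree of the vertex.

**Convex envelope.** The envelope $\check t$ is the largest convex function on $[0,\infty)$ with $\check t\le t$. It is piecewise linear, its breakpoints are tuples of $t$, and $\check t(0)=t(0)$. Hence for each $x\ge0$ there are integers $0\le r_1\le r_2$ and $a\in[0,1]$ with

$$x=(1-a)r_1+ar_2,\qquad \check t(x)=(1-a)t(r_1)+a\,t(r_2).\tag{2}$$

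**Observation 2.1.** *For every real-valued flow there is an integral flow with no larger value and no larger makespan. If the given flow is rational, one can be found in polynomial time.*

*Proof.* Take a minimum flow subject to the lower bound $\lfloor x_v\rfloor$ at each vertex $v$. The given flow is feasible for this problem, and the problem has an integral optimum. ∎

We therefore allow real-valued flows from now on.

## 3 Approximation Algorithms

### 3.1 Bi-criteria Approximation for Any Class of Duration Functions

**Linear programming formulation.** The variables are a flow of value at most $B$, with throughputs $x_v$, and completion times $C_v$. We minimize the completion time of the sink subject to

$$C_v\ge\check t_v(x_v)\ \text{ for every vertex }v,\qquad C_v\ge C_u+\check t_v(x_v)\ \text{ for every arc }(u,v).$$

**Lemma 3.1.** *This program can be solved in polynomial time, and its optimum is at most $\mathrm{OPT}(B)$.*

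*Proof.* Each $\check t_v$ is the maximum of its linear pieces, so the program is a linear program of polynomial size. It is a relaxation because $\check t_v\le t_v$. ∎

**Theorem 3.2.** *Let $\beta\ge1$ be rational and let $\rho_{\mathcal F}(\beta)$ be finite. There is a polynomial-time $(\beta,\rho_{\mathcal F}(\beta))$ bi-criteria approximation for instances whose duration functions lie in $\mathcal F$.*

*Proof.* Multiply an optimal LP flow by $\beta$. Job $v$ now takes time $t_v(\beta x_v)\le\rho_{\mathcal F}(\beta)\check t_v(x_v)$. Sum this along each path, and apply Lemma 3.1 and Observation 2.1. ∎

We next evaluate (1). For rational $s\in[0,1]$, let $\mathcal F_s$ consist of the functions with $t(r)\ge s\,t(0)$ for all $r$. Thus $\mathcal F_0$ is the general class.

**Lemma 3.3.** *We have $\rho_{\mathcal F_s}(\beta)=\beta/(\beta-1+s)$, read as $\infty$ if the denominator is zero.*

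*Proof.* Let $t\in\mathcal F_s$ and $z=\beta x>0$. The affine function $y\mapsto t(z)(1-(1-s)y/z)$ is at most $t(z)$ on $[0,z]$, and at most $s\,t(0)$ beyond $z$. It therefore lies below $t$, and so below $\check t$. Taking $y=x$ gives the upper bound.

For the lower bound, take $t(0)=1$ and $t(r)=s$ for $r\ge1$, and let $x$ increase to $1/\beta$. ∎

The case $s=0$ recovers the guarantee of [1], and every $s>0$ gives a smaller ratio.

### 3.2 Improved Approximation for $k$-Way and Recursive Binary Splitting

**Lemma 3.4.** *Both splitting functions satisfy $y\,t(y)\ge z\,t(z)/2$ for all real $y\ge z>0$.*

*Proof.* The work $c\tau_c$ increases with the size $c$. Indeed, it equals $d$ for $c=1$. It lies in $[d+c^2,\,d+c^2+c)$ for a $k$-way reducer, and in $[d+(i+1)c,\,d+(i+2)c)$ for a binary reducer of size $c=2^i$.

Let $c$ attain the minimum in $t(y)$, and let $c'$ be the largest size not exceeding $\max(z,1)$. Consecutive sizes differ by a factor of at most 2, so $c'\ge z/2$. If $c\le c'$, then $t(y)=t(z)$ and we are done. Otherwise $2\le c\le y$, and

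$$y\,t(y)\ge c\tau_c\ge c'\tau_{c'}\ge z\,t(z)/2.\qquad∎$$

**Theorem 3.5.** *For every rational $\beta\ge1$, there is a polynomial-time $\bigl(\beta,\frac{2\beta}{2\beta-1}\bigr)$ bi-criteria approximation for $k$-way splitting and for recursive binary splitting. In particular, both minimum-makespan problems have a 2-approximation.*

*Proof.* Let $z=\beta x>0$. We claim that $t(y)\ge t(z)(1-y/(2z))$ for all $y\ge0$. For $y\le z$ this follows from monotonicity. For $y\ge z$ it follows from Lemma 3.4 and $z/(2y)+y/(2z)\ge1$.

The right side of the claim is affine in $y$, so $\check t(x)\ge t(\beta x)(1-1/(2\beta))$. Now apply Theorem 3.2. ∎

## 4 NP-Hardness

This section shows that Theorem 3.2 is best possible for every class.

**Theorem 4.1.** *Let $\mathcal F$ be a class of non-increasing duration functions. Fix a rational $\beta\ge1$ and a constant $\rho$ with $1\le\rho<\rho_{\mathcal F}(\beta)$. There is a function $t\in\mathcal F$ for which the following is NP-hard. Given a DAG in which every job has duration function $t$, a budget $B$ and a bound $T$, distinguish between these cases:*

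- *$\mathrm{OPT}(B)\le T$;*
- *every flow of value at most $\beta B$ has makespan greater than $\rho T$.*

Section 4.1 builds a directed graph from a 3SAT formula. Section 4.2 uses it to obtain a tight gap for jobs with two tuples. Section 4.3 proves the theorem, and Section 4.4 treats DAGs that model data races.

### 4.1 A Clustered Graph from Label Cover

A *clustered graph* is a directed graph on a set of points $P=\mathcal C\times\Omega$, with a loop at every point. For $e\in\mathcal C$, the set $\{e\}\times\Omega$ is *cluster $e$*.

**Lemma 4.2.** *For every fixed rational $\eta\in(0,1/2)$, there is a polynomial-time reduction from 3SAT to clustered graphs with the following properties.*

**(Y)** *If the formula is satisfiable, there are disjoint sets $S^+,S^-\subseteq P$ with no arc from $S^+$ to $S^-$. In every cluster, each set has at least $(1/2-\eta)|\Omega|$ points, and there is a perfect matching of arcs from the cluster's points in $S^-$ to its points in $S^+$.*

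**(N)** *Suppose the formula is unsatisfiable. Let $\mathcal C'\subseteq\mathcal C$ have size at least $\eta|\mathcal C|$, and let $A,A'\subseteq P$ each contain at least $\eta|\Omega|$ points of every cluster in $\mathcal C'$. Then some arc goes from $A$ to $A'$.*

**Label Cover.** An instance has disjoint sets of left and right variables, an alphabet $\Sigma$, and a nonempty list $\Pi$ of constraints. A constraint names a left variable, a right variable, and a nonempty set of allowed pairs of labels.

We use the following consequence of the PCP theorem [8, 9] and parallel repetition [10]. For every fixed $\xi>0$ there are a fixed $\Sigma$ and a polynomial-time reduction from 3SAT such that:

- if the formula is satisfiable, some labeling satisfies all constraints;
- otherwise, no labeling satisfies more than a $\xi$ fraction of them.

Let $n\ge4$ be a sufficiently large perfect square, depending only on $\eta$, and take $\xi=n^{-3}$.

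**Questions and answers.** Following [7], consider $n$ *positions*. An element $e\in\mathcal C$ chooses a constraint $c_{ij}\in\Pi$ for each pair of positions $i<j$. Position $i$ receives the left variable of $c_{ij}$, and position $j$ receives its right variable.

The *question* of a position is the ordered list of the $n-1$ variables it receives. Two elements of $\mathcal C$ are *neighbors* if their questions differ in at most one position.

An *answer* is an element of $\Sigma^{n-1}$, with one label for each entry of the question. A tuple of answers $(\sigma_1,\dots,\sigma_n)$ is *$e$-consistent* if, for all $i<j$, the labels that $\sigma_i$ and $\sigma_j$ give to the entries coming from $c_{ij}$ form an allowed pair. Such tuples exist, because each entry belongs to only one pair of positions.

**Tables.** Put $Z=\{1,\dots,n\}\times\Sigma^{n-1}$. For a table $x\in\mathbb R^Z$, define the seminorm

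$$\|x\|_e=\max_{\sigma\ e\text{-consistent}}\ \sum_{i=1}^n|x(i,\sigma_i)|.$$

In the next lemma, $e$ is uniform in $\mathcal C$ and $x$ is independently uniform in the cube $Q=[-\frac12,\frac12]^Z$. Write $\mathcal V(F)=\mathbb E_e\operatorname{Var}_xF(e,x)$.

**Lemma 4.3.** *Suppose no labeling satisfies more than an $n^{-3}$ fraction of $\Pi$. Let $F:\mathcal C\times\mathbb R^Z\to\mathbb R$ satisfy*

1. *$|F(e,x)-F(e,x')|\le\|x-x'\|_e$ for all $e,x,x'$;*
2. *$|F(e,x)-F(e',x)|\le2$ for all neighbors $e,e'$ and all $x\in Q$.*

*Then $\mathcal V(F)\le11n^{3/4}$.*

*Proof.* **Variance and derivatives.** By condition 1 and Rademacher's theorem, $F(e,\cdot)$ is differentiable almost everywhere. At a point of differentiability, every $Y\subseteq Z$ satisfies

$$\sum_{z\in Y}|\partial_zF|\le\|\mathbf 1_Y\|_e\le\min(n,|Y|).\tag{3}$$

To see this, differentiate in the direction that equals $\operatorname{sign}(\partial_zF)$ on $Y$ and zero elsewhere.

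Fix a linear order on $Z$. For a bounded function $\Phi$ on $\mathcal C\times Q$, put

$$\Delta_z\Phi=\mathbb E[\Phi\mid e,x_{\le z}]-\mathbb E[\Phi\mid e,x_{<z}],\qquad h_z(\Phi)=\mathbb E[(\Delta_z\Phi)^2\mid e,x_{<z}]^{1/2}.$$

Martingale differences are orthogonal, so $\mathcal V(\Phi)=\sum_z\mathbb E\,h_z(\Phi)^2$. Each $h_z$ satisfies the triangle inequality in $\Phi$.

The standard deviation of a Lipschitz function on a unit interval is at most the integral of its absolute derivative. Applying this in the variable $x_z$ gives, almost surely,

$$h_z(F)\le\mathbb E\bigl[\,|\partial_zF|\ \big|\ e,x_{<z}\bigr]\le1.$$

Since $h_z(F)$ depends only on $(e,x_{<z})$, it follows that

$$\mathcal V(F)\le\mathbb E\sum_zh_z(F)\,|\partial_zF|.$$

Set $\theta=n^{-1/4}$, $Y=\{z:h_z(F)\ge\theta\}$ and $M=\|\mathbf 1_Y\|_e$. By (3),

$$\mathcal V(F)\le n\qquad\text{and}\qquad\mathcal V(F)\le\theta n+\mathbb EM.\tag{4}$$

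**Hiding one question.** Fix an order on $\mathcal C$. Let $e^i$ be the first element whose questions agree with those of $e$ at all positions other than $i$. Define

$$F^i(e,x)=F(e^i,x),\qquad Y^i=\{z:h_z(F^i)\ge\theta/2\}.$$

The set $Y^i$ depends only on $x$ and on the questions at positions other than $i$.

Condition 2 gives $\mathcal V(F-F^i)\le4$, and hence $\mathcal V(F^i)\le2n+8\le4n$. Every $z\in Y\setminus Y^i$ has $h_z(F-F^i)\ge\theta/2$. Therefore

$$\mathbb E|Y\setminus Y^i|\le16/\theta^2,\qquad\mathbb E|Y^i|\le16n/\theta^2.\tag{5}$$

Let $Y_j$ and $Y^i_j$ be the sets of answers that $Y$ and $Y^i$ contain at position $j$. Call an ordered pair $(i,j)$ with $i\ne j$ *faulty* if $Y_j\not\subseteq Y^i_j$ or $|Y^i_j|>n$. For fixed $i$, at most $|Y\setminus Y^i|+|Y^i|/n$ pairs are faulty. By (5), the expected total number of faulty pairs is at most $32n/\theta^2$.

**Decoding.** Call a pair $i<j$ *decoded* if $Y^j_i$ and $Y^i_j$ have at most $n$ elements each and contain two answers that together satisfy $c_{ij}$.

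Fix $x$ and all constraints except $c_{ij}$. Then $Y^j_i$ depends only on the left variable of $c_{ij}$, and $Y^i_j$ only on its right variable. Label each variable by choosing a uniform answer from its list and reading the entry for the pair $\{i,j\}$. Use any label if there is no answer to choose.

Each choice of $c_{ij}$ that makes the pair decoded is satisfied by this labeling with probability at least $n^{-2}$. So the pair is decoded with probability at most $n^2\cdot n^{-3}$. The expected number of decoded pairs is thus at most $n/2$.

Some $e$-consistent tuple meets $Y$ in $M$ positions. Each pair of these positions is decoded, or is faulty in one of its two orders. Consequently

$$\mathbb E[M(M-1)]\le64n/\theta^2+n\le65n/\theta^2,$$

which gives $\mathbb EM\le1+9\sqrt n/\theta$. By (4), $\mathcal V(F)\le10n^{3/4}+1\le11n^{3/4}$. ∎

**The graph.** Divide $[-\frac12,\frac12]$ into $n$ equal intervals. Let $\Gamma$ be the set of their midpoints, and put $\Omega=\Gamma^Z$. Let $\operatorname{dist}$ be the shortest-path distance on $P=\mathcal C\times\Omega$ defined by two kinds of undirected link:

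- $(e,x)$ and $(e,x')$ are linked with length $\|x-x'\|_e$;
- $(e,x)$ and $(e',x)$ are linked with length 1 if $e$ and $e'$ are neighbors.

Put $R=\eta\sqrt n$. The clustered graph has an arc $p\to p'$ whenever $\operatorname{dist}(p,p')\le R$. It also has an arc $(e,x)\to(e,x')$ whenever $x\le x'$ entrywise. Since $n$ and $\Sigma$ are constants, the graph can be built in polynomial time.

*Proof of Lemma 4.2.* **Forward direction.** A satisfying labeling gives each question an answer. The resulting tuple $(\sigma_i(e))_i$ is $e$-consistent. Define

$$\phi(e,x)=\sum_ix(i,\sigma_i(e)).$$

Across a link, $\phi$ changes by at most the length of the link. Also, $\phi$ is non-decreasing in $x$. Hence $\phi(p')\ge\phi(p)-R$ on every arc $p\to p'$. There is thus no arc from $S^+=\{\phi>R/2\}$ to $S^-=\{\phi<-R/2\}$.

Within a cluster, $\phi$ is a sum of $n$ independent uniform elements of $\Gamma$, whose variance tends to $1/12$. By the central limit theorem, $\Pr[|\phi|\le R/2]$ tends to a limit of at most $\eta\sqrt{6/\pi}<2\eta$. By symmetry, both sets have the required size when $n$ is large.

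For the matching, we use the theorem that a product of finite chains can be partitioned into saturated chains symmetric about the middle rank [11]. Fix $e$ and all table entries other than the $n$ entries read by $\phi$. Apply the theorem to the remaining copy of $\Gamma^n$. Along each chain, the values of $\phi$ increase and are symmetric about zero. Match each point of $S^-$ to the point of its chain with the opposite value. That point is in $S^+$ and is entrywise at least as large, so the pair is an arc. This is a bijection.

**Backward direction.** Suppose the formula is unsatisfiable and $\mathcal C',A,A'$ violate (N). The function $F_0(p)=\min(\operatorname{dist}(p,A),R)$ is 0 on $A$ and $R$ on $A'$. Extend it to all tables by

$$F(e,x)=\min_{x'\in\Omega}\bigl(F_0(e,x')+\|x-x'\|_e\bigr).$$

Then $F$ satisfies condition 1 of Lemma 4.3 and agrees with $F_0$ on $P$. Rounding $x\in Q$ to the nearest grid point changes $F$ by at most $1/2$. Hence condition 2 holds as well.

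For $e\in\mathcal C'$, each of the events $F\le1/2$ and $F\ge R-1/2$ has probability at least $\eta$. So $\operatorname{Var}_xF(e,x)\ge\eta^2(R-1)^2$, and

$$\mathcal V(F)\ge\eta^3(\eta\sqrt n-1)^2.$$

For large $n$ this contradicts Lemma 4.3. ∎

### 4.2 Reuse Over a Path with Two-Tuple Duration Functions

**Networks.** A *network* is a DAG with one source and one sink, whose vertices carry nonnegative, non-increasing duration functions on $[0,\infty)$. A single vertex is allowed. A pair $(r,T)$ is *achievable* if some flow of value $r$ has makespan at most $T$. Increasing either coordinate preserves achievability.

A *$w\times\ell$ copy* of a network replaces each duration function $t_v(y)$ by $\ell\,t_v(y/w)$. When a network is used in place of a vertex, incoming arcs enter its source and outgoing arcs leave its sink.

A *switch* of width $w>0$ and length $\ell>0$ is a job with two states. It is *fast*, with duration 0, if it receives at least $w$ units. Otherwise it is *slow*, with duration $\ell$. A *dummy* always has duration 0.

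A *switch network* consists of switches and dummies. It is *normalized* if $(1,0)$ and $(0,1)$ are achievable. In other words, one unit of flow can make all switches fast, and the lengths on any path sum to at most 1.

**Lemma 4.4.** *For every fixed $\varepsilon\le1/4$ with $1/\varepsilon$ a positive integer, there is a polynomial-time reduction from 3SAT to normalized switch networks such that:*

- *if the formula is satisfiable, $(\frac12+\varepsilon,\frac12)$ is achievable;*
- *otherwise, every flow of value less than $1-2\varepsilon$ has makespan at least $1-2\varepsilon$.*

*The widths and lengths have a polynomially bounded common denominator.*

**Parameters.** Choose a smooth function $f:\mathbb R\to\mathbb R$ with $f'<0$ everywhere, affine on each of $(-\infty,0]$ and $[1,\infty)$, such that

$$f(0)=1-\varepsilon,\qquad f(1-2\varepsilon)=1-2\varepsilon,\qquad f(1-\varepsilon)=0.$$

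Let $g=f^{-1}$. Choose an integer $K\ge1$ with $1/K\le|f'|\le K$ and $|g''|\le K$ everywhere. Set

$$\lambda=\frac1{2K^2+1},\qquad H=\frac{40K^2}{\lambda\varepsilon},\qquad\gamma=\frac{\lambda\varepsilon}{4(2H+1)},\qquad\eta=\frac{\varepsilon^2}{80}.$$

These constants depend only on $\varepsilon$, and $1/\gamma$ is an integer. Take the clustered graph of Lemma 4.2 for this $\eta$. Put $\mu_0=1-\lambda$, and $\mu_e=\lambda/|\mathcal C|$ for $e\in\mathcal C$.

We now describe one round, which turns a switch network $G$ into a switch network $G'$.

**Cluster gadget.** Cluster $e$ has a *head* and a *tail*, each a $\mu_e\times H$ copy of $G$. Each point $p$ of the cluster has two switches, $\mathrm{left}(p)$ and $\mathrm{right}(p)$, of width $\omega=\mu_e/|\Omega|$ and length $1/2$. We add the arcs

$$\mathrm{head}_e\to\mathrm{left}(p),\qquad\mathrm{right}(p)\to\mathrm{tail}_e.$$

For every arc $p\to p'$ of the clustered graph, we add $\mathrm{left}(p)\to\mathrm{right}(p')$.

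**Guard gadget.** The guard is a series $\mathrm{head}_0\to\mathrm{middle}\to\mathrm{tail}_0$. Its head and tail are $\mu_0\times H$ copies of $G$, and its middle is a $\mu_0\times1$ copy. For every cluster $e$ we add

$$\mathrm{head}_0\to\mathrm{tail}_e,\qquad\mathrm{head}_e\to\mathrm{tail}_0.$$

These arcs keep a cluster from pairing a much slower head with a much faster tail, or the reverse.

A dummy source precedes all heads, and a dummy sink follows all tails. Dividing all lengths by $2H+1$ gives $G'$. In the next two proofs we measure time before this division.

**Lemma 4.5.** *If $G$ is normalized, so is $G'$. If the formula is satisfiable and $(\frac12+\eta,\frac12)$ is achievable in $G$, then it is achievable in $G'$.*

*Proof.* A source-to-sink path crosses one head and one tail. Between them it crosses the middle, or a left and a right switch, or nothing. Its total length is thus at most $2H+1$. To make all switches fast, send $\mu_0$ through the guard and $\mu_e$ through each cluster, divided equally among the arcs that come from loops. So $G'$ is normalized.

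For the second claim, send $(\frac12+\eta)\mu_0$ through the guard and $(\frac12+\eta)\mu_e$ through each cluster. Heads and tails then take time at most $H/2$, and the middle takes at most $1/2$.

Inside a cluster, send $\omega$ along $\mathrm{left}(p)\to\mathrm{right}(p')$ for each matching arc $p\to p'$ given by (Y). Also send $\omega$ along $\mathrm{left}(p)\to\mathrm{right}(p)$ for each $p\notin S^+\cup S^-$. This uses at most $(\frac12+\eta)\mu_e$ units. Send any remainder along a loop arc.

Now $\mathrm{left}(p)$ can be slow only for $p\in S^+$, and $\mathrm{right}(p')$ only for $p'\in S^-$. By (Y), no path contains two such switches. The makespan is at most $H+1/2$. ∎

Call a network *$c$-hard* if every achievable pair $(r,T)$ satisfies $T\ge f(r)-c$.

**Lemma 4.6.** *If the formula is unsatisfiable and $G$ is $c$-hard with $c\ge\gamma$, then $G'$ is $(c-\gamma)$-hard.*

*Proof.* Take a flow of value $r$ and makespan $T$. Put $b=f(r)-c$ and $\tau=T-2Hb$. Suppose, for a contradiction, that $T<(2H+1)(b+\gamma)$. Equivalently,

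$$\tau<b+\lambda\varepsilon/4.\tag{6}$$

Since $T\ge0$, we have $f(r)>c-\gamma\ge0$, so $r<1-\varepsilon$. Also $b\le f(0)=1-\varepsilon$, so $\tau<1$.

For $i\in\{0\}\cup\mathcal C$, let $\mu_ix_i$ and $\mu_iy_i$ be the flows through $\mathrm{head}_i$ and $\mathrm{tail}_i$. Then

$$\sum_i\mu_i=1,\qquad\sum_i\mu_ix_i=\sum_i\mu_iy_i=r.$$

Define the *delays*

$$u_i=H(f(x_i)-f(r)),\qquad v_i=H(f(y_i)-f(r)).$$

Because $G$ is $c$-hard, $\mathrm{head}_i$ takes time at least $Hb+u_i$, and $\mathrm{tail}_j$ at least $Hb+v_j$. Hence

$$u_i+v_j\le\tau\qquad\text{whenever }i=0,\ j=0,\text{ or }i=j.\tag{7}$$

**Step 1: the guard bounds the delays.** Let $u^*=\max_iu_i$ and $v^*=\max_iv_i$. Both are nonnegative, since some $x_i$ and some $y_j$ are at most $r$.

Every cluster has $r-x_e\le Ku^*/H$. Therefore $(1-\lambda)(x_0-r)\le\lambda Ku^*/H$, and

$$u_0\ge-\frac{\lambda}{1-\lambda}K^2u^*=-\frac{u^*}2.$$

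Likewise $v_0\ge-v^*/2$. By (7), $u^*\le\tau+v^*/2$ and $v^*\le\tau+u^*/2$. So $u^*,v^*\le2\tau$, and we obtain

$$\tau\ge0,\qquad u_i,v_i\le2\ \text{ for all }i,\qquad u_0,v_0\ge-1.\tag{8}$$

**Step 2: the average delay is almost nonnegative.** Put $\bar u_i=\max(u_i,-3)$ and $\bar v_i=\max(v_i,-3)$. Let $\kappa=-g'(f(r))\ge1/K$. Since $g$ is decreasing and $|\bar u_i|\le3$, Taylor's theorem gives

$$x_i\ge g\bigl(f(r)+\bar u_i/H\bigr)\ge r-\frac{\kappa\bar u_i}H-\frac{9K}{2H^2}.$$

Averaging with weights $\mu_i$ yields $\sum_i\mu_i\bar u_i\ge-9K^2/(2H)$. The same holds for the tails, so

$$\sum_i\mu_i(\bar u_i+\bar v_i)\ge-9K^2/H.\tag{9}$$

**Step 3: almost every cluster pays for two slow switches.** Call a cluster $e$ *bad* if

$$\bar u_e+\bar v_e>\tau-1+\varepsilon/4.$$

If $u_e\le-3$ or $v_e\le-3$, then (8) gives $\bar u_e+\bar v_e\le-1\le\tau-1$. So a bad cluster has $u_e,v_e\in(-3,2]$. It follows that $\bar u_e+\bar v_e=u_e+v_e\le\tau$, and that

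$$x_e,y_e\le r+3K/H<1-\varepsilon/2.$$

All flow through the left switches of $e$ comes from its head, and all flow through its right switches enters its tail. So in a bad cluster, at least an $\varepsilon/2\ge\eta$ fraction of the left switches are slow. The same is true of the right switches.

Suppose that at least an $\varepsilon/4$ fraction of the clusters are bad. Divide $(-3,2]$ into $20/\varepsilon$ intervals of length $\varepsilon/4$. There is a set $\mathcal C'$ of at least $\eta|\mathcal C|$ bad clusters whose values $u_e$ lie in one interval.

Among the points of these clusters, let $A$ be those with a slow left switch, and $A'$ those with a slow right switch. By (N), there is an arc from some $p\in A$ to some $p'\in A'$. Let $e'$ be the cluster of $p$, and $e$ the cluster of $p'$. The route

$$\mathrm{head}_{e'}\to\mathrm{left}(p)\to\mathrm{right}(p')\to\mathrm{tail}_e$$

gives $u_{e'}+1+v_e\le\tau$. Since $u_e\le u_{e'}+\varepsilon/4$, this contradicts the badness of $e$.

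Thus less than an $\varepsilon/4$ fraction of the clusters are bad, and

$$\frac1{|\mathcal C|}\sum_{e\in\mathcal C}(\bar u_e+\bar v_e)\le\tau-1+\varepsilon/2.\tag{10}$$

**Step 4: combining the bounds.** The middle receives flow only from $\mathrm{head}_0$. It therefore takes time at least $f(x_0)-c=b+u_0/H\ge b-1/H$. The route through the guard gives

$$\bar u_0+\bar v_0=u_0+v_0\le\tau-b+1/H.$$

Insert this and (10) into (9):

$$-\frac{9K^2}H\le(1-\lambda)\Bigl(\tau-b+\frac1H\Bigr)+\lambda\Bigl(\tau-1+\frac\varepsilon2\Bigr).$$

Using $b\le1-\varepsilon$ and $10K^2/H=\lambda\varepsilon/4$, we get

$$\tau\ge b+\lambda\Bigl(1-\frac\varepsilon2-b\Bigr)-\frac{10K^2}H\ge b+\frac{\lambda\varepsilon}4.$$

This contradicts (6). ∎

*Proof of Lemma 4.4.* Start with one switch of width $1/2$ and length 1. It is normalized, it achieves $(\frac12+\eta,\frac12)$, and it is 1-hard. Apply $1/\gamma$ rounds.

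By Lemma 4.5, the result is normalized, and it achieves $(\frac12+\varepsilon,\frac12)$ if the formula is satisfiable. Otherwise it is 0-hard by Lemma 4.6. The second claim then follows from $f(1-2\varepsilon)=1-2\varepsilon$.

A round makes $2|\mathcal C|+3$ copies and adds polynomially many vertices and arcs. It multiplies the common denominator by a polynomially bounded integer. The number of rounds is constant, so the reduction is polynomial. ∎

Lemma 4.4 concerns the midpoint of the segment from $(0,1)$ to $(1,0)$. We reach the rest of the segment by substitution.

**Substitution.** Let $G$ be a switch network and $I$ a network. Obtain $G[I]$ by replacing each switch of width $w$ and length $\ell$ with a $w\times\ell$ copy of $I$.

**Lemma 4.7.**

*(a) Let $G$ be normalized and achieve $(a,b)$. Let $I$ achieve $(r_1,T_1)$ and $(r_2,T_2)$, where $r_1\le r_2$ and $T_1\ge T_2$. Then $G[I]$ achieves*

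$$\bigl(r_1+a(r_2-r_1),\ T_2+b(T_1-T_2)\bigr).$$

*(b) Suppose every flow of value less than $a$ in $G$ has makespan at least $b$. Let $r>0$, and suppose every flow of value less than $r$ in $I$ has makespan at least $T$. Then every flow of value less than $ar$ in $G[I]$ has makespan at least $bT$.*

*Proof.* (a) Let the flows $\varphi_1$ and $\varphi$ achieve $(1,0)$ and $(a,b)$ in $G$. Route $r_1\varphi_1+(r_2-r_1)\varphi$. Each $w\times\ell$ copy receives at least $r_1w$, and can finish in time $\ell T_1$. If its switch is fast under $\varphi$, it receives at least $r_2w$, and can finish in time $\ell T_2$. On any path of $G$, all lengths sum to at most 1, and the slow lengths sum to at most $b$.

(b) Take the induced flow in $G$ and divide it by $r$. Some path then has slow switches of total length at least $b$. The $w\times\ell$ copy for each such switch received less than $rw$, so it takes time at least $\ell T$. ∎

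**Lemma 4.8.** *For every fixed $\delta\in(0,1)$, there is a polynomial-time reduction from 3SAT to normalized switch networks such that:*

- *if the formula is satisfiable, $(a+\delta,1-a)$ is achievable for every $a\in[0,1]$;*
- *otherwise, every flow of value less than $1-\delta$ has makespan at least $1-\delta$.*

*The widths and lengths have a polynomially bounded common denominator.*

*Proof.* Choose $m$ with $2^{-m}\le\delta/2$. Take $G$ from Lemma 4.4 with $2m\varepsilon\le\delta$. Let $I_0$ be a switch of width 1 and length 1, and put $I_{i+1}=G[I_i]$. We output $I_m$.

By Lemma 4.7(a) with two equal pairs, every pair achievable in $I_i$ is achievable in $I_{i+1}$. In particular, $I_m$ is normalized.

If the formula is satisfiable, then $I_i$ achieves

$$(j2^{-i}+i\varepsilon,\ 1-j2^{-i})\qquad\text{for }j=0,\dots,2^i.$$

This follows by induction on $i$. For even $j$, use the corresponding pair of $I_{i-1}$. For odd $j$, apply Lemma 4.7(a) to the two adjacent pairs of $I_{i-1}$. Taking $i=m$ and $j=\lceil a2^m\rceil$ gives the first claim.

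The second claim follows from Lemma 4.7(b) and $(1-2\varepsilon)^m\ge1-\delta$. Sizes and denominators stay polynomial because $m$ is constant. ∎

### 4.3 Reuse Over a Path with an Arbitrary Duration Function

**Making the jobs identical.** Take $G$ from Lemma 4.8. Choose polynomially bounded positive integers $W$ and $L$ such that $W$ times every width, and $L$ times every length, is an integer. Let $I$ be a single job with duration function $t$, and form the $W\times L$ copy of $G[I]$.

Each non-dummy vertex now has duration $\ell\,t(y/w)$ for some positive integers $w$ and $\ell$. Replace it by $w$ parallel chains between two dummies, each chain having $\ell$ jobs with duration function $t$. Given flow $y$, the least makespan of these chains is exactly $\ell\,t(y/w)$. An even split attains it, and some chain always receives at most $y/w$.

Next delete, one at a time, the dummies other than the source and the sink. At each deletion, join every in-neighbor of the dummy to every out-neighbor. This preserves the sequences of non-dummy jobs on source-to-sink paths, and so preserves the achievable pairs.

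Call the resulting DAG $D$. It has polynomial size, and for given $G$, $W$ and $L$ its underlying graph does not depend on $t$. Lemmas 4.7 and 4.8 give the following.

**Lemma 4.9.** *If the formula is satisfiable, then for all integers $0\le r_1\le r_2$ and all $a\in[0,1]$, the DAG $D$ achieves*

$$\Bigl(W\bigl((1-a)r_1+ar_2+\delta r_2\bigr),\ \ L\bigl((1-a)t(r_1)+a\,t(r_2)\bigr)\Bigr).$$

*Otherwise, for every integer $r\ge1$, every flow of value less than $(1-\delta)rW$ has makespan at least $(1-\delta)L\,t(r-1)$.*

*Proof of Theorem 4.1.* By (1), there are $t\in\mathcal F$ and $x\ge0$ with $t(\beta x)>\rho\,\check t(x)$. Take $r_1,r_2,a$ from (2), and put $r=\lfloor\beta x\rfloor+1$. Then $\beta x<r$ and $t(r-1)=t(\beta x)$.

Choose rationals $\bar x>x$ and $\bar t>\check t(x)$ with $\beta\bar x<r$ and $\rho\bar t<t(r-1)$. Then choose $\delta>0$ small enough that

$$x+\delta r_2\le\bar x,\qquad\beta\bar x<(1-\delta)r,\qquad\rho\bar t<(1-\delta)\,t(r-1).$$

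Build $D$, multiplying $W$ and $L$ by constants so that $W\bar x$ is an integer and $L(\bar t-\check t(x))\ge2t(0)$. Give the source and the sink the duration function $t$ as well. This raises every makespan by an amount between 0 and $2t(0)$. Set $B=W\bar x$ and $T=L\bar t$.

**Forward direction.** If the formula is satisfiable, Lemma 4.9 and Observation 2.1 give $\mathrm{OPT}(B)\le L\check t(x)+2t(0)\le T$.

**Backward direction.** Suppose it is unsatisfiable. Since $\beta B<(1-\delta)rW$, every flow of value at most $\beta B$ has makespan at least $(1-\delta)L\,t(r-1)>\rho T$. ∎

**Corollary 4.10.** *Unless $\mathrm P=\mathrm{NP}$, none of the following can be achieved in polynomial time:*

1. *for general duration functions, a $(\beta,\rho)$ bi-criteria approximation with constants $\beta,\rho\ge1$ such that $1/\beta+1/\rho>1$;*
2. *for general duration functions, a constant ratio for the minimum-makespan problem;*
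3. *for any fixed non-constant duration function shared by all jobs, a constant ratio for the minimum-resource problem.*

*Proof.* For item 1, increase $\beta$ slightly if needed to make it rational. The inequality then says that $\rho<\rho_{\mathcal F_0}(\beta)$, by Lemma 3.3, so Theorem 4.1 applies. Item 2 is the case $\beta=1$.

For item 3, let $t$ be non-constant and let $\beta\ge1$ be rational. For $0<x<1/\beta$ we have $t(\beta x)=t(0)>\check t(x)$. Hence $\rho_{\{t\}}(\beta)>1$, and Theorem 4.1 applies with $\rho=1$. ∎

The boundary $1/\beta+1/\rho=1$ in item 1 is exactly the curve $(1/\alpha,1/(1-\alpha))$ of [1].

### 4.4 Reuse Over a Path with the Two Splitting Functions

In the data race application, the duration function of a vertex is determined by its in-degree. The lower bound survives this restriction.

**Theorem 4.11.** *Fix a rational $\beta\ge1$ and a constant $\rho$ with $1\le\rho<2\beta/(2\beta-1)$. For $k$-way splitting and for recursive binary splitting, it is NP-hard to compute a $(\beta,\rho)$ bi-criteria approximation. This holds even when the number of updates at every vertex equals its in-degree.*

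*Proof.* Choose a rational $x\in(0,2/\beta)$ with $\rho(1-x/4)<1$. Then choose a rational $\delta>0$ with

$$\beta(x+2\delta)<2(1-\delta),\qquad\rho(1-x/4+3\delta)<1-\delta.$$

Build the graph $D$ so that $B=(x+2\delta)W$ is an integer. Let $N\ge3$ be its number of vertices, and put $d=\lceil N/\delta\rceil$.

Raise the in-degree of each vertex $v$ other than the source and the sink to exactly $d$. To do so, add new vertices, each with one arc from the source and one arc to $v$. The original inner vertices now share a splitting function $t$ with $t(0)=t(1)=d$ and $t(2)\le d/2+3$. The source takes time 0, each new vertex takes time 1, and the sink takes time at most $N$. Set $T=Ld(1-x/4+3\delta)$.

**Forward direction.** If the formula is satisfiable, apply Lemma 4.9 with $r_1=0$, $r_2=2$ and $a=x/2$. A path through a new vertex continues along a suffix of an old path. Hence

$$\mathrm{OPT}(B)\le L\bigl(d(1-x/4)+3\bigr)+N+1\le T.$$

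**Backward direction.** Suppose the formula is unsatisfiable. Flow that reaches $v$ through a new vertex can be rerouted along an old path from the source to $v$. This does not lower the flow through any old vertex, so the lower bound of Lemma 4.9 still holds. With $r=2$, it shows that every flow of value at most $\beta B<2(1-\delta)W$ has makespan at least $(1-\delta)Ld>\rho T$. ∎

## 5 Conclusion

For resource reuse over paths, one algorithm attains the best constant makespan ratio for every class of duration functions and every rational budget factor, unless $\mathrm P=\mathrm{NP}$. It solves the convex relaxation, scales the flow, and rounds it down. For $k$-way and recursive binary reducers within the given budget, that ratio is exactly 2.

Our reductions use budgets that grow with the input, and their polynomial degrees grow as the ratio approaches the threshold. They do not determine the best ratio for a constant budget. For general duration functions, they also leave open how fast the best single-criterion ratios must grow with the number of jobs.

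## References

[1] R. Das, S.-Y. Tsai, S. Duppala, J. Lynch, E. M. Arkin, R. Chowdhury, J. S. B. Mitchell, and S. Skiena. Data races and the discrete resource-time tradeoff problem with resource reuse over paths. *SPAA*, 2019. arXiv:1904.09283.

[2] M. Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. *Mathematics of Operations Research* 23, 1998.

[3] O. Svensson. Hardness of vertex deletion and project scheduling. arXiv:1206.3408.

[4] S. Daboul, S. Held, and J. Vygen. Approximating the discrete time-cost tradeoff problem with bounded depth. arXiv:2011.02446.

[5] K. Jansen and F. Ohnesorge. The approximation threshold for moldable precedence scheduling. arXiv:2612.48269.

[6] R. Das and H. Sun. Almost tight approximation hardness and online algorithms for resource scheduling. arXiv:2509.01086.

[7] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, September 2026. github.com/openai/math.

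[8] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *Journal of the ACM* 45, 1998.

[9] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 1998.

[10] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.

[11] N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. *Nieuw Archief voor Wiskunde* (2) 23, 1951.
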